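# Pliable Private Information Retrieval with Unequal Demands: The Capacity Is Undecidable and Linear Schemes Do Not Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-message pliable private information retrieval (M-PPIR), independent messages are sorted into $\Gamma$ disjoint classes and replicated on $n$ noncolluding databases. A user secretly selects any $\eta$ classes and accepts any $\mu$ messages that are split among them in prescribed numbers. For an equal split and $\eta\ge\Gamma/2$, the capacity has a closed form. We allow the split to be unequal and to depend on the selected set through a public table. For an explicit family of tables, all with $\eta\ge\Gamma/2$, we determine the zero-error capacity exactly, as an optimization over the almost entropic cone. The linear capacity is the same optimization over the cone of linear rank functions. We then encode every integer polymatroid in such a table. By a theorem of Yashfe, it follows that for each fixed $n\ge2$ no algorithm decides, given a table and a rational number, whether the capacity is at least that number. It also follows that, for some table, nonlinear schemes strictly outperform linear schemes over every finite field. The remaining cases of the equal-split problem are not settled here.

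## I. Introduction

A reader of a news feed or a video library often wants some items of a certain kind rather than particular items. Obead and Kliewer [1] brought this flexibility into private information retrieval (PIR) [2]. In their multi-message pliable PIR (M-PPIR) problem, a user selects $\eta$ of $\Gamma$ classes, hides her selection from each of $n$ databases, and retrieves any $\mu$ messages that are suitably divided among the selected classes.

Their problem statement permits a different number of messages from each selected class. For tractability, they then analyze the equal split. The resulting bounds match those of PIR [3] and multi-message PIR [4]. In particular, the capacity is $[1+(\Gamma-\eta)/(n\eta)]^{-1}$ whenever $\eta\ge\Gamma/2$.

This leaves the general problem open. Experience with replicated noncolluding databases suggests a comparable answer: a computable formula, a converse from Shannon's inequalities, and a linear scheme. We show that none of these is available in general. The difficulty arises with two databases, full replication, independent messages and no side information. The following example shows where it comes from.

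**Example 1.** Let $a,b,c$ be messages from three different classes, and let one database return $a+b+c$.

- A user who wants all three classes, and has fetched two of these messages from the other database, obtains the third without waste.
- A user who wants only the third class, and obtains $c$ by other means, is left with the useless sum $a+b$. Had the database returned $a,b,c$ separately, she would have been left with two useless messages.

The database must not be able to tell these users apart, so the same answer has to serve both.

Now replace the sum by the syndrome of an arbitrary code. Users of the first kind require that prescribed coordinates determine the codeword. Users of the second kind benefit when prescribed projections of the code are small. Both are conditions on the entropies of a random codeword. We prove that, for suitable demands, choosing the best such code is exactly the capacity problem.

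Later work on pliable retrieval has concentrated on a single database with side information [5], [6]. Issa and Heidarzadeh [7] study the retrieval of a fixed subset of messages drawn from a structured family. They give a general converse, following [8], and an optimization framework for a class of linear schemes. Nonlinear codes are known to improve the tradeoff between *storage* and download in PIR [9], [10]. We know of no earlier instance with fully replicated, independent messages and no side information in which they improve the download capacity itself, or in which that capacity is shown to be undecidable.

Such phenomena are familiar in network and index coding. Linear codes are insufficient there [11], networks and index coding instances can encode entropy functions and matroids [12], [13], and solvability is undecidable [14], [15]. Our undecidability result rests on the theorem of Yashfe [16] on limits of entropy functions. Our scheme also uses two ideas from PIR. Decoding a coded mixture with plain messages from other databases comes from [4]. Compressing correlated answers in the manner of Slepian and Wolf [17] comes from [9], [10].

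### A. Main Contributions

We consider single-round, zero-error, perfectly private M-PPIR. Every set of $\eta$ classes may be requested, the total $\mu$ is fixed, and a public table specifies the split for each set.

- For every $n\ge2$ and an explicit family of tables, we characterize the capacity and the linear capacity exactly (Theorem 1). The converse allows the identity of the delivered messages to depend on the queries and on the data.
- From any integer polymatroid we compute a table in this family and a rational upper bound on its capacity. The bound is tight if and only if the polymatroid is almost entropic (Theorem 2). Comparing the capacity with a given rational number is therefore undecidable (Corollary 1).
- For some tables, the capacity exceeds the linear capacity over every finite field. For others, the linear capacity depends on the characteristic of the field, or the capacity is constrained by a non-Shannon inequality (Corollary 2).

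These tables are built for the purpose and have many classes, and we make no attempt to enlarge the gaps in Corollary 2. Corollary 1 concerns exact comparison, and we make no claim about approximating the capacity.

Section II defines the problem. Section III proves the capacity formula, and Section IV gives the reduction and its consequences. Section V concludes. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We write $[a]=\{1,\dots,a\}$. For a vector $x$ and an index set $S$, we write $x(S)=\sum_{i\in S}x_i$. The field is $\mathbb F_p$, where $p$ is a prime power, and entropies are in $p$-ary units. The symbol $\odot$ denotes the componentwise product.

A *polymatroid* on $[m]$ is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$. We put
$$\hat\rho(V)=\rho([m])-\rho([m]\setminus V).$$
The function $\hat\rho$ is nondecreasing and supermodular, and it determines $\rho$. If $\rho(U)=H(X_U)$, then $\hat\rho(V)=H(X_V\mid X_{[m]\setminus V})$.

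The *almost entropic cone* $\mathcal E_m$ is the closure of the set of functions $U\mapsto H(X_U)$ of finite random variables $X_1,\dots,X_m$. The *linear cone* $\mathcal L_m\subseteq\mathcal E_m$ is the closure of the nonnegative multiples of those functions for which $(X_1,\dots,X_m)$ is uniform on a subspace of a product of $\mathbb F_p$-vector spaces. Only $\mathcal L_m$ depends on $p$. We use two standard facts.

**(F1)** Both sets are closed convex cones (for $\mathcal E_m$, see [18]). Hence $U\mapsto H(X_U\mid Y)$ lies in $\mathcal E_m$ for every discrete $Y$. It lies in $\mathcal L_m$ if $X_{[m]}$ is uniform on an affine subspace given each value of $Y$. Consequently, both families of cones are closed under *contraction*, which maps $\rho$ to $U\mapsto\rho(U\cup S)-\rho(S)$ on $[m]\setminus S$.

**(F2)** Order the elements of $U\subseteq[m]$, and let $a_i$ be the increase in $\rho$ when $i$ is added to its predecessors. This *greedy vector* [19] satisfies $a(U)=\rho(U)$ and
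$$a(V)\ge\rho(U)-\rho(U\setminus V)\qquad\text{for all }V\subseteq U,$$
with equality if the elements of $V$ come last.

### B. System Model

There are $\Gamma$ disjoint classes, and class $\gamma$ contains $M_\gamma$ messages. All messages are independent and uniform on $\mathbb F_p^L$. Each of $n$ noncolluding databases stores all of them. We write $W_S$ for the collection of all messages in the classes of $S\subseteq[\Gamma]$, and $W=W_{[\Gamma]}$.

### C. Problem Statement

Let $\mathfrak S$ be the family of all $\eta$-subsets of $[\Gamma]$. A *demand table* assigns to each $\Omega\in\mathfrak S$ a vector $\lambda^\Omega$ of nonnegative integers with support $\Omega$ and sum $\mu$. The table is public. The class sizes are arbitrary, subject to
$$M_\gamma\ge\bar M_\gamma:=\max_{\Omega}\lambda^\Omega_\gamma .$$

A user who selects $\Omega$ generates discrete random queries $Q_1^\Omega,\dots,Q_n^\Omega$, independently of $W$. Database $j$ returns an answer $A_j^\Omega$, which is a fixed function of its query and of $W$. A protocol must satisfy two conditions.

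- **[Privacy]** For every $j$, the distribution of $(Q_j^\Omega,A_j^\Omega,W)$ does not depend on $\Omega$.
- **[Correctness]** From $\Omega$, the queries and the answers, the user outputs, for every $\gamma$, the indices and contents of $\lambda_\gamma^\Omega$ distinct messages of class $\gamma$. The output is always correct.

The delivered indices are not prescribed. A protocol is *linear* if, for every fixed query, the answer is an $\mathbb F_p$-linear function of $W$. The equal-split problem of [1] is the case $\lambda^\Omega_\gamma=\mu/\eta$ for all $\gamma\in\Omega$.

### D. Performance Metric

**Definition 1.** As in [1], the download cost is $D=\sum_jH(A_j^\Omega)$ and the rate is $\mu L/D$. The *capacity* $C$ is the supremum of the rate over all $L$ and all protocols. The *linear capacity* $C_{\rm lin}$ is the supremum over all $L$ and all linear protocols.

Our schemes have answers of fixed length, so the results also hold if $D$ counts downloaded symbols.

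## III. The Capacity of Two-Tier Tables

We first define the tables. They have *main* classes, on which the coding problem is posed, and *filler* classes, which bring every row to the same total.

**Definition 2 (Two-tier table).** Fix $n\ge2$ and the following data:

- integers $m\ge\nu\ge1$;
- a nonempty finite set $\mathcal K\subset\mathbb Z_{\ge0}^m$, with $r=\max\{1,\max_{k\in\mathcal K}k([m])\}$;
- integer weights $w_1,\dots,w_m\ge(n+2)r$, with sum $\bar w$.

Set
$$F=\max\{2n^2\bar w,\ \nu|\mathcal K|\},\qquad \Gamma=m+F,\qquad \eta=\Gamma-\nu,\qquad \mu=F+n\bar w .$$
Classes $1,\dots,m$ are main classes, and the other $F$ classes are filler classes. Choose pairwise disjoint $\nu$-sets $V_k$ of filler classes, one for each $k\in\mathcal K$.

Let $\Omega=[\Gamma]\setminus V$, where $|V|=\nu$. The main entries of $\lambda^\Omega$ are as follows.

- If $V=V_k$, then $\lambda^\Omega_i=n(w_i-k_i)$ for all $i\in[m]$. We call this demand *broad*.
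- Otherwise, $\lambda^\Omega_i=w_i$ for all $i\in[m]\setminus V$. We call this demand *narrow*.

The first
$$s(\Omega)=n\bar w-\lambda^\Omega([m])+|V\setminus[m]| \tag{1}$$
filler classes in $\Omega$ have entry $2$, and the other filler classes in $\Omega$ have entry $1$.

Since $\nu\le\bar w/4$, we have $0\le s(\Omega)\le n\bar w+\nu\le F-\nu$. The table is therefore well defined. Every row sums to $\mu$, and $\eta\ge\Gamma/2$.

For $\mathcal G\in\{\mathcal E_m,\mathcal L_m\}$, define
$$\mathcal R(\mathcal G)=\{\rho\in\mathcal G:\ \hat\rho(V)\le k(V)\text{ for all }V\subseteq[m],\ k\in\mathcal K\},$$
$$\Delta(\rho)=\max_{V\subseteq[m],\,|V|=\nu}\bigl[w(V)-\hat\rho(V)\bigr].$$
The set $\mathcal R(\mathcal G)$ consists of the sources whose Slepian–Wolf region contains $\mathcal K$. It contains $0$, and it is compact because $\rho([m])\le r$ on it.

**Theorem 1.** For every two-tier table,
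$$C=\frac{\mu}{\mu+\min_{\rho\in\mathcal R(\mathcal E_m)}\Delta(\rho)},\qquad 
C_{\rm lin}=\frac{\mu}{\mu+\min_{\rho\in\mathcal R(\mathcal L_m)}\Delta(\rho)} .$$

**Remark 1.** The capacity of a two-tier table depends neither on the class sizes nor on the field. It is at most the rational number
$$\bar C=\frac{\mu}{\mu+\max_{|V|=\nu,\ k\in\mathcal K}\,[w(V)-k(V)]}, \tag{2}$$
where $V$ ranges over subsets of $[m]$. This is the bound obtained by applying the usual converse argument of [1], [3], [4] to one narrow and one broad demand.

We need three lemmas. For a protocol and a set $S\subseteq[\Gamma]$, let
$$g(S)=\frac1{nL}\sum_{j=1}^nH\bigl(A_j^\Omega\mid Q_j^\Omega,W_{[\Gamma]\setminus S}\bigr).$$
By privacy, $g$ does not depend on $\Omega$. Also, $g(\emptyset)=0$ and $D\ge nL\,g([\Gamma])$. The first lemma is the basic inequality of [3], applied to whole classes.

**Lemma 1.** For every table, every protocol, every $\Omega\in\mathfrak S$ and all disjoint $S,T\subseteq[\Gamma]$,
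$$n\,g(S\cup T)\ge\lambda^\Omega(S)+g(T).$$

The proof is in Appendix A.

**Remark 2.** For $n=1$, applying Lemma 1 one class at a time gives $D\ge L\sum_\gamma\bar M_\gamma$. Downloading $\bar M_\gamma$ messages from each class attains this bound. The capacity with one database is thus $\mu/\sum_\gamma\bar M_\gamma$ for every table.

The second lemma is a zero-error form of random binning [17]. Call a pair $(U,a)$, with $U\subseteq[m]$ and $a\in\mathbb R_{\ge0}^U$, *admissible for $\rho$* if
$$a(V)\ge\rho(U)-\rho(U\setminus V)\qquad\text{for all }V\subseteq U.$$
By (F2), every $U$ has an admissible pair $(U,a^U)$ with $a^U(U)=\rho(U)$.

**Lemma 2.** Let $\rho\in\mathcal E_m$, and let $b\ge\rho([m])$ be a positive integer. Fix finitely many admissible pairs $(U,a)$ with all $a_i\le b$. For every $\delta>0$ and all large $L$, there is a map
$$\sigma:(\mathbb F_p^{bL})^m\to\mathbb F_p^{\ell},\qquad \ell\le(mb-\rho([m])+\delta)L,$$
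with the following property. For each of the pairs and every input $c=(c_1,\dots,c_m)$, the blocks $(c_i)_{i\in U}$ are determined by $\sigma(c)$ and the first $\lceil a_iL\rceil$ symbols of each $c_i$, $i\in U$. If $\rho\in\mathcal L_m$, then $\sigma$ can be chosen linear.

The proof is in Appendix B. The third lemma is a variant of the constructions of Matúš [20]. We derive it from Lemma 2 in Appendix C, so that both cones are covered.

**Lemma 3.** Let $\mathcal G\in\{\mathcal E_m,\mathcal L_m\}$, $\rho\in\mathcal G$ and $t\in\mathbb R_{\ge0}^m$. Suppose that $\hat\rho(V)\le t(V)+k(V)$ for all $V\subseteq[m]$ and $k\in\mathcal K$. Then some $\rho'\in\mathcal R(\mathcal G)$ satisfies
$$\hat\rho'(V)\ge\hat\rho(V)-t(V)\qquad\text{for all }V\subseteq[m].$$

### A. Converse Proof of Theorem 1

Fix a protocol. Let $\mathcal G=\mathcal L_m$ if the protocol is linear, and $\mathcal G=\mathcal E_m$ otherwise.

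Apply Lemma 1 to the broad demand of $k$, with $S=V\subseteq[m]$ and $T=\emptyset$. This gives
$$g(V)\ge w(V)-k(V)\qquad\text{for all }V\subseteq[m],\ k\in\mathcal K. \tag{3}$$
Next, let $V\subseteq[m]$ with $|V|=\nu$. Apply Lemma 1 to the narrow demand $\Omega=[\Gamma]\setminus V$, with $S=\Omega$ and $T=V$. This gives
$$D/L\ge n\,g([\Gamma])\ge\mu+g(V). \tag{4}$$

We now extract a source from the protocol. Fix any demand, let $J$ be uniform on $[n]$ and independent of everything else, and put
$$Y=(J,Q_J,A_J,W_{[\Gamma]\setminus[m]}),\qquad \rho(U)=\frac1LH(W_U\mid Y),\quad U\subseteq[m].$$
For a linear protocol, $W_{[m]}$ is uniform on an affine subspace given $Y$. Hence $\rho\in\mathcal G$ in both cases, by (F1).

The messages are independent of each other and of $(J,Q_J)$, and $A_J$ is a function of $(J,Q_J,W)$. Therefore
$$\hat\rho(V)=M(V)-\frac1LI\bigl(W_V;A_J\mid J,Q_J,W_{[\Gamma]\setminus V}\bigr)=M(V)-g(V). \tag{5}$$

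Put $t_i=M_i-w_i$. This is nonnegative, since $M_i\ge n(w_i-k_i)\ge w_i$. By (3) and (5), we have $\hat\rho(V)\le t(V)+k(V)$ for all $V$ and $k$. Lemma 3 then gives $\rho'\in\mathcal R(\mathcal G)$ with
$$\hat\rho'(V)\ge\hat\rho(V)-t(V)=w(V)-g(V).$$
Substituting in (4) and maximizing over $V$ yields $D/L\ge\mu+\Delta(\rho')$. This proves both upper bounds. ∎

### B. Achievability of Theorem 1

Fix $\rho\in\mathcal R(\mathcal E_m)$ and $\delta>0$. The pairs $([m],k)$ with $k\in\mathcal K$ are admissible for $\rho$, by the definition of $\mathcal R$. Apply Lemma 2 with $b=r$ to these pairs and to the pairs $(U,a^U)$, $U\subseteq[m]$. Let $\sigma$ be the resulting map, chosen linear if $\rho\in\mathcal L_m$.

The scheme uses only the first $\bar M_\gamma$ messages of class $\gamma$, so the user need not know the class sizes. It has four steps.

**1) Form of a query.** For each main class $i$, database $j$ receives an ordered list of $w_i$ distinct message indices and a vector $R_{j,i}\in\mathbb F_p^{rL}$. The listed messages form three blocks:

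- the *coded block* $X_{j,i}$, consisting of the first $r$ messages;
- the *carrier block* $O_{j,i}$, consisting of the next $r$ messages;
- the *plain block* $P_{j,i}$, consisting of the remaining $w_i-2r\ge r$ messages.

For each filler class $\gamma$, the database receives one index, which names a message $Z_{j,\gamma}$.

**2) Choice of the queries.** The user draws independent uniform vectors $R_i\in\mathbb F_p^{rL}$, $i\in[m]$.

- *Broad demand $k$.* The lists for main class $i$ are disjoint across databases, with one exception: the first $k_i$ coded messages of database $j$ are the first $k_i$ plain messages of database $j+1$, counted cyclically. These lists name $n(w_i-k_i)$ distinct messages in total. All databases receive $R_{j,i}=R_i$.
- *Narrow demand $\Omega$.* Let $U=\Omega\cap[m]$. All databases receive the same lists for the main classes. They also receive $R_{j,i}=R_i$, except that $R_{2,i}=R_i+e_i$ for $i\in U$. Here $e_i$ is the indicator vector of the first $\lceil a_i^UL\rceil$ positions.

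In both cases, all databases receive the same index for a filler class, except that database 2 receives a different index when $\lambda_\gamma^\Omega=2$. Finally, the user relabels the indices of each class $\gamma$ by an independent uniform permutation of $[\bar M_\gamma]$.

**3) Raw answers.** Database $j$ computes
$$B_j=\Bigl(\sigma(X_{j,1},\dots,X_{j,m}),\ \ (O_{j,i}+R_{j,i}\odot X_{j,i})_{i\in[m]},\ \ (P_{j,i})_{i\in[m]},\ \ (Z_{j,\gamma})_{\gamma>m}\Bigr).$$
The first three components form the *main part*. Its length satisfies
$$N_0\le(\bar w-\rho([m])+\delta)L. \tag{6}$$

**4) Compression.** Database $j$ returns $A_j=G_jB_j$, where $G_1,\dots,G_n$ are fixed public matrices chosen below.

***Privacy:*** For each class, a database sees a uniformly random list of distinct indices, whose length does not depend on $\Omega$. It also sees independent uniform vectors $R_{j,i}$. Its query therefore has the same distribution for all $\Omega$.

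***Correctness:*** We first show that the raw answers suffice. The filler messages appear in them uncoded.

For a broad demand, the plain blocks of database $j+1$ reveal the first $k_iL$ symbols of every $X_{j,i}$. By Lemma 2 for the pair $([m],k)$, the user recovers all coded blocks. She then recovers the carrier blocks by subtraction. This gives $n(w_i-k_i)$ messages of class $i$.

For a narrow demand, the difference between the carrier components of databases 2 and 1 is $e_i\odot X_{1,i}$ for $i\in U$. By Lemma 2 for the pair $(U,a^U)$, the user recovers $X_{1,i}$ for all $i\in U$, and then $O_{1,i}$. Together with $P_{1,i}$, this gives $w_i$ messages of class $i$.

It remains to choose the matrices $G_j$ so that the raw answers can be recovered. Although $\sigma$ may be nonlinear, the tuple $(B_1,\dots,B_n)$ always lies in a *linear* space $\mathcal S_\Omega$ that depends only on $\Omega$. This space is defined by two sets of equalities.

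- Each filler component is the same at all databases, except that database 2 is unconstrained when $\lambda_\gamma^\Omega=2$.
- If the demand is narrow, the main parts are the same at all databases, except that database 2 is unconstrained in the first $\lceil a^U_iL\rceil$ carrier symbols of each $i\in U$.

We claim that
$$\dim\mathcal S_\Omega\le d:=(\mu+\Delta(\rho)+n\delta)L+m. \tag{7}$$

Consider a narrow demand $\Omega=[\Gamma]\setminus V$, and let $V_0=V\cap[m]$. By (1) and (6),
$$\dim\mathcal S_\Omega=N_0+\sum_{i\in U}\lceil a_i^UL\rceil+(F+s(\Omega))L\le\bigl[\mu+w(V_0)-\hat\rho(V_0)+\nu-|V_0|+\delta\bigr]L+m.$$
If $|V_0|=\nu$, then (7) follows. Otherwise, extend $V_0$ to a $\nu$-subset of $[m]$. This raises $w$ by at least $(\nu-|V_0|)(n+2)r$ and raises $\hat\rho$ by at most $r$. Hence $w(V_0)-\hat\rho(V_0)+\nu-|V_0|\le\Delta(\rho)$, and (7) follows again.

For a broad demand,
$$\dim\mathcal S_\Omega=nN_0+(F+s(\Omega))L\le\bigl[\mu+n\bigl(k([m])-\rho([m])\bigr)+\nu+n\delta\bigr]L.$$
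Since $\Delta(\rho)\ge\nu(n+2)r-r\ge nr+\nu$, this also gives (7).

Now let $\mathcal J$ be a proper subset of $[n]$, and consider the elements of $\mathcal S_\Omega$ that vanish at all databases outside $\mathcal J$. Their filler components with $\lambda_\gamma^\Omega\le1$ vanish everywhere. They therefore form a space of dimension at most
$$|\mathcal J|\,(N_0+s(\Omega)L)\le|\mathcal J|\,(\bar w+n\bar w+\nu+\delta)L\le|\mathcal J|\,d/n, \tag{8}$$
where we used $F\ge n^2\bar w+n\nu$. By (7), the bound $|\mathcal J|d/n$ also holds for $\mathcal J=[n]$.

Choose an integer $h$ with $p^h>2^n|\mathfrak S|$. Draw the matrices $G_j$ independently and uniformly, each with $\lceil d/n\rceil+h$ rows. A tuple that is nonzero exactly at the databases in $\mathcal J$ is mapped to zero with probability at most $p^{-|\mathcal J|(d/n+h)}$. By (8) and a union bound, the probability that a nonzero element of some $\mathcal S_\Omega$ is mapped to zero is at most $|\mathfrak S|2^np^{-h}<1$.

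Thus, for some choice of the matrices, the map $(B_j)_j\mapsto(G_jB_j)_j$ is injective on every $\mathcal S_\Omega$. With this choice, the user recovers all raw answers without error.

***Calculation of the achievable rate:*** The download is
$$n(\lceil d/n\rceil+h)=(\mu+\Delta(\rho)+n\delta)L+O(1)$$
symbols. Letting $L\to\infty$ and then $\delta\to0$, the rate tends to $\mu/(\mu+\Delta(\rho))$. The protocol is linear whenever $\sigma$ is linear. This completes the proof of Theorem 1. ∎

**Example 2.** Let $n=2$, $m=3$ and $\nu=2$, and let $\mathcal K$ consist of the three permutations of $(1,1,0)$. Then $r=2$. Taking $w_i=8$ gives $F=192$ and $\mu=240$. The broad demands ask for $(14,14,16)$ messages from the main classes, in some order. A narrow demand asks for $8$ messages from each main class that it contains.

The bound (2) is $\bar C=240/255$. It is attained by $\rho(U)=\min\{|U|,2\}$, which is feasible and has $\Delta(\rho)=16-1=15$. Writing $X_i=(X_i',X_i'')$ for the two coded messages of class $i$, we may take
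$$\sigma(X_1,X_2,X_3)=(X_1'+X_2'+X_3',\ X_1'',\ X_2'',\ X_3'').$$
The first component is the sum of Example 1.

For the demand that omits classes 1 and 2, the space $\mathcal S_\Omega$ has dimension $255L$. The common main part contributes $22L$, the carrier difference contributes $L$, and the filler messages contribute $232L$. Hence $C=C_{\rm lin}=16/17$.

## IV. Undecidability and the Insufficiency of Linear Schemes

In Theorem 1, the objective $\Delta(\rho)$ is a maximum over *all* $\nu$-subsets, because the user may select any $\eta$ classes. We now show that a polymatroid can nevertheless be encoded so that this single maximum tests all of its values.

**Theorem 2.** Fix $n\ge2$. From any integer-valued polymatroid $\rho_0$ on $[m_0]$, one can compute a two-tier table, independent of $p$, such that $C_{\rm lin}\le C\le\bar C$ and
$$C=\bar C\iff\rho_0\in\mathcal E_{m_0},\qquad\qquad C_{\rm lin}=\bar C\iff\rho_0\in\mathcal L_{m_0}.$$

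The first consequence uses the following result [16, Thm. 1]: *no algorithm takes as input $m$ and an integer-valued set function on $[m]$ and decides whether that function belongs to $\mathcal E_m$.*

**Corollary 1.** Fix $n\ge2$ and $p$. No algorithm takes as input a demand table and a rational number $R$ and decides whether $C\ge R$. This remains true for tables with $\eta\ge\Gamma/2$.

*Proof.* Given an integer-valued set function, check whether it is a polymatroid. If not, it is not almost entropic. If so, compute the table of Theorem 2 and take $R=\bar C$. An algorithm for the capacity question would then decide membership in the almost entropic cone. ∎

**Corollary 2.** Fix $n\ge2$.

1. For some table, $C_{\rm lin}<C$ over every finite field.
2. For some table, $C_{\rm lin}=C$ in characteristic two and $C_{\rm lin}<C$ in odd characteristic.
3. For some two-tier table, the formula of Theorem 1 gives a value strictly larger than $C$ if $\mathcal E_m$ is replaced by the cone of all polymatroids.

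*Proof.* For part 1, recall that Ingleton's inequality [21],
$$I(X_1;X_2)\le I(X_1;X_2\mid X_3)+I(X_1;X_2\mid X_4)+I(X_3;X_4),$$
holds on $\mathcal L_4$ for every field. It fails for a well-known distribution [22]: let $X_3,X_4$ be independent uniform bits, and let $X_1,X_2$ be their AND and OR. The right side is then zero and the left side is positive.

The cone $\mathcal E_4$ is convex and has nonempty interior, and violating the inequality is an open condition. Hence $\mathcal E_4$ contains a rational violating point, and therefore an integer one. Apply Theorem 2 to this point.

For part 2, take the rank function of the Fano matroid. It is linear in characteristic two. It violates a linear inequality that holds for all subspace arrangements in odd characteristic [13, Sec. 6], so it lies outside $\mathcal L_7$ there.

For part 3, take an integer polymatroid that violates the Zhang–Yeung inequality [23]. Then $C<\bar C$. The proof below shows that the polymatroid $\rho_1$ constructed there satisfies the constraints and gives the value $\bar C$. ∎

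### A. Construction of the Table

Put $\nu=m_0+1$. Multiplying $\rho_0$ by a positive integer does not affect membership in either cone. We may therefore assume that all its values are divisible by $\nu!$. Let $r_0=\rho_0([m_0])$.

For each $Z\subseteq[m_0]$, create $2(\nu-|Z|)$ new elements, called *markers of type $Z$*. The ground set $[m]$ consists of $[m_0]$ and all the markers. For each marker $x$ of type $Z$ and each $i\in[m_0]\setminus Z$, call the pair $\{x,i\}$ a *link*. With $\tau=m_0r_0$, define the integer polymatroid
$$\rho_1(U)=\rho_0(U\cap[m_0])+\tau\cdot\#\{\text{links that meet }U\}.$$
Then
$$\hat\rho_1(V)=\hat\rho_0(V\cap[m_0])+\tau\cdot\#\{\text{links contained in }V\}. \tag{9}$$

Let $\mathcal K$ be the set of greedy vectors of $\rho_1$ over all orderings of $[m]$. By (F2), $\min_{k\in\mathcal K}k(V)=\hat\rho_1(V)$ for every $V$. Hence
$$\mathcal R(\mathcal G)=\{\rho\in\mathcal G:\ \hat\rho\le\hat\rho_1\}. \tag{10}$$

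To define the weights, put
$$e(Z)=r_0|Z|-\hat\rho_0(Z),\qquad t_Z=\frac{e(Z)}{\nu-|Z|}\qquad(Z\subseteq[m_0]).$$
Adding an element to $Z$ raises $\hat\rho_0$ by at most $r_0$. Thus $e$ is nondecreasing, and $0\le e(Z)\le\tau$. It follows that the $t_Z$ are integers in $[0,\tau]$ and are nondecreasing in $Z$.

With $r$ as in Definition 2 and $w_0=(n+2)r+\tau$, set
$$w_i=w_0+r_0\quad(i\in[m_0]),\qquad\qquad w_x=w_0-t_Z\quad(x\text{ a marker of type }Z).$$
All weights are at least $(n+2)r$. The data $(m,\nu,\mathcal K,w)$ therefore define a two-tier table, and every step of the construction is effective.

### B. Proof of Theorem 2

*Step 1: the value of $\bar C$.* Let $V\subseteq[m]$ with $|V|=\nu$, and let $Z=V\cap[m_0]$. Then $V$ contains $\nu-|Z|\ge1$ markers. By (9),
$$w(V)-\hat\rho_1(V)=\nu w_0+e(Z)-\sum_{x\in V\setminus Z}t_{\operatorname{type}(x)}-\tau\cdot\#\{\text{links contained in }V\}.$$

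If $V$ contains a link, the right side is at most $\nu w_0$, because $e(Z)\le\tau$. If $V$ contains no link, then the type of every marker in $V$ contains $Z$. The sum is then at least $(\nu-|Z|)t_Z=e(Z)$, so the right side is again at most $\nu w_0$. Equality holds when all markers in $V$ have type $Z$.

Hence $\Delta(\rho_1)=\nu w_0$ and $\bar C=\mu/(\mu+\nu w_0)$. By (10), every feasible $\rho$ has $\Delta(\rho)\ge\nu w_0$.

In the next two steps, $(\mathcal G_0,\mathcal G)$ denotes either $(\mathcal E_{m_0},\mathcal E_m)$ or $(\mathcal L_{m_0},\mathcal L_m)$. By Theorem 1, it suffices to show that the minimum of $\Delta$ on $\mathcal R(\mathcal G)$ equals $\nu w_0$ if and only if $\rho_0\in\mathcal G_0$.

*Step 2: membership implies tightness.* Suppose that $\rho_0\in\mathcal G_0$. The first term of $\rho_1$ lies in $\mathcal G$, as one sees by assigning constant variables to the markers. The second term is $\tau$ times the entropy function of a linear source, in which each link carries an independent uniform symbol seen by its two ends. Thus $\rho_1\in\mathcal R(\mathcal G)$, and the minimum equals $\nu w_0$.

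*Step 3: tightness implies membership.* Suppose that some $\rho\in\mathcal R(\mathcal G)$ has $\Delta(\rho)=\nu w_0$. Fix $Z\subseteq[m_0]$, and split the markers of type $Z$ into two halves. Let $V'$ and $V''$ be the unions of $Z$ with these halves.

Both sets have size $\nu$ and attain equality in Step 1. The condition $\Delta(\rho)=\nu w_0$ therefore forces
$$\hat\rho(V')\ge\hat\rho_1(V')=\hat\rho_0(Z),\qquad \hat\rho(V'')\ge\hat\rho_1(V'')=\hat\rho_0(Z).$$
The union $V'\cup V''$ contains no link. By (9) and (10), $\hat\rho(V'\cup V'')\le\hat\rho_0(Z)$. Since $V'\cap V''=Z$, supermodularity gives
$$\hat\rho(Z)\ge\hat\rho(V')+\hat\rho(V'')-\hat\rho(V'\cup V'')\ge\hat\rho_0(Z).$$
The reverse inequality follows from (9) and (10). Hence $\hat\rho(Z)=\hat\rho_0(Z)$ for all $Z\subseteq[m_0]$.

Let $\rho_2$ be the contraction of $\rho$ by the set of all markers. It lies in $\mathcal G_0$ by (F1), and
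$$\hat\rho_2(Z)=\rho([m])-\rho([m]\setminus Z)=\hat\rho_0(Z)\qquad\text{for all }Z\subseteq[m_0].$$
Therefore $\rho_0=\rho_2\in\mathcal G_0$. ∎

## V. Conclusion

We studied M-PPIR from replicated noncolluding databases when the split of the demand depends on the selected classes. With one database, the capacity has an elementary formula. With two or more, the capacity of two-tier tables is an optimization over the almost entropic cone, and this family is rich enough to encode membership in that cone. As a result, exact comparison of the capacity with a rational number is undecidable, and linear schemes can be strictly suboptimal. Some restriction on the demands, such as the equal split of [1], is thus necessary for a decidable exact characterization.

The construction relies on pliability. The user accepts whichever messages her queries touch, so she can obtain different numbers of messages from a class by changing only the overlap between lists sent to different databases. Our argument does not apply to the equal split, where the capacity for $\eta<\Gamma/2$ with $\eta\nmid\Gamma$ is left open.

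## Appendix A: Proof of Lemma 1

Write $Q$ and $A$ for the tuples of all queries and answers under $\Omega$, and put $W'=W_{[\Gamma]\setminus(S\cup T)}$. The tuple $Q$ is independent of $W$, and $A_j$ is a function of $(Q_j,W)$. Hence, given any set of messages, conditioning $A_j$ on $Q_j$ or on $Q$ yields the same entropy. It follows that
$$nL\,g(S\cup T)=\sum_jH(A_j\mid Q,W')\ge H(A\mid Q,W')=I(W_S;A\mid Q,W')+H(A\mid Q,W',W_S).$$

The last term is at least $H(A_j\mid Q_j,W_{[\Gamma]\setminus T})$ for every $j$. It is therefore at least the average of these quantities, which is $L\,g(T)$.

For the first term, fix a value of $(Q,A)$. The user's output then specifies the indices and contents of $\lambda^\Omega(S)$ messages in the classes of $S$. This leaves at most $p^{(M(S)-\lambda^\Omega(S))L}$ possibilities for $W_S$. Since $H(W_S\mid Q,W')=M(S)L$, the first term is at least $\lambda^\Omega(S)L$. ∎

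## Appendix B: Proof of Lemma 2

Add the pair $([m],(b,\dots,b))$ to the list. It is admissible because $b\ge\rho([m])$. Put $\epsilon=\delta/(4m+4)$.

*A set with the right counts.* Choose finite random variables $X_1,\dots,X_m$ with rational probabilities, and a constant $\kappa>0$, such that $|\kappa H(X_U)-\rho(U)|\le\epsilon$ for all $U$. In the linear case, choose them uniform on a subspace. Let $N=\kappa L+O(1)$ be a multiple of the common denominator of the probabilities.

Let $\mathcal T$ be the set of length-$N$ sequences whose joint type is the distribution of $X_{[m]}$. In the linear case, let $\mathcal T$ instead be the $N$-th power of the subspace. By the standard estimates for types [24, Ch. 2], or by counting dimensions, the following hold for large $L$.

- $|\mathcal T|\ge p^{(\rho([m])-2\epsilon)L}$.
- For $x\in\mathcal T$ and $V\subseteq U$, at most $p^{(\rho(U)-\rho(U\setminus V)+3\epsilon)L}$ projections $x'_U$ of elements $x'\in\mathcal T$ agree with $x$ on $U\setminus V$.

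*Binning.* For each $i$, draw independent uniformly random maps $\phi_i$ and $\psi_i$ from the length-$N$ sequences of $X_i$ to $\mathbb F_p^{bL}$ and $\mathbb F_p^{\lceil4\epsilon L\rceil}$, respectively. In the linear case, draw uniformly random linear maps.

Call $x\in\mathcal T$ *bad* if there are a listed pair $(U,a)$ and an $x'\in\mathcal T$ with $x'_U\ne x_U$ such that, for every $i\in U$:

- $\psi_i(x'_i)=\psi_i(x_i)$, and
- $\phi_i(x'_i)$ and $\phi_i(x_i)$ agree in their first $\lceil a_iL\rceil$ symbols.

If $x'_U$ differs from $x_U$ exactly on $V\neq\emptyset$, these agreements occur with probability at most $p^{-(a(V)+4\epsilon)L}$. By admissibility, there are at most $p^{(a(V)+3\epsilon)L}$ such $x'_U$. A union bound over the listed pairs and the sets $V$ shows that $x$ is bad with probability $O(p^{-\epsilon L})$.

We may therefore fix maps for which at least half of $\mathcal T$ is not bad. In the linear case, badness is invariant under translation within $\mathcal T$, so no element is bad.

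Among the elements that are not bad, keep those with the most frequent value of $(\psi_1,\dots,\psi_m)$. In the linear case, keep those with value zero. Let $\mathcal C\subseteq(\mathbb F_p^{bL})^m$ be the image of the retained elements under $(\phi_1,\dots,\phi_m)$. The added pair makes this map injective on them, so for large $L$,
$$|\mathcal C|\ge p^{(\rho([m])-(4m+3)\epsilon)L}.$$
By construction, two words of $\mathcal C$ that agree on the prefixes specified by a listed pair $(U,a)$ agree on all blocks in $U$. In the linear case, $\mathcal C$ is a subspace.

*The map $\sigma$.* In the linear case, let $\sigma$ be a surjective linear map with kernel $\mathcal C$.

In general, take $K=\lceil(mbL\ln p+1)\,p^{mbL}/|\mathcal C|\rceil$ independent uniform translates of $\mathcal C$. The expected number of uncovered points is at most
$$p^{mbL}\exp\bigl(-K|\mathcal C|p^{-mbL}\bigr)<1,$$
so some $K$ translates cover the space. Let $\sigma(c)$ be the index of the first translate that contains $c$.

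In both cases, $\sigma$ can be written with at most $(mb-\rho([m])+\delta)L$ symbols for large $L$. Its value identifies a vector $v$ with $c-v\in\mathcal C$. The prefixes of $c$ give those of $c-v$. These determine the blocks of $c-v$ in $U$, and hence those of $c$. ∎

## Appendix C: Proof of Lemma 3

By hypothesis, the pair $([m],t+k)$ is admissible for $\rho$ for each $k\in\mathcal K$. Choose a positive integer $b$ that is at least $\rho([m])$ and at least every $t_i+k_i$. Apply Lemma 2 to these pairs and to the pairs $(U,a^U)$, $U\subseteq[m]$. Take $\sigma$ linear if $\mathcal G=\mathcal L_m$.

Let $X$ be uniform on $(\mathbb F_p^{bL})^m$, and let $T_i$ consist of the first $\lceil t_iL\rceil$ symbols of $X_i$. By (F1), the function
$$\rho_L(U)=\frac1LH\bigl(X_U\mid\sigma(X),T_{[m]}\bigr)$$
belongs to $\mathcal G$.

Fix $V\subseteq[m]$ and $k\in\mathcal K$, and put $U=[m]\setminus V$. Given $\sigma(X)$, $T_{[m]}$ and $X_U$, at most $k_iL+1$ further symbols of each $X_i$, $i\in V$, determine $X$. Hence
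$$\hat\rho_L(V)\le k(V)+m/L. \tag{11}$$

The length of $\sigma$ gives $H(X\mid\sigma(X))\ge(\rho([m])-\delta)L$. The pair $(U,a^U)$ gives $H(X_U\mid\sigma(X))\le\rho(U)L+m$. Since $T_U$ is a function of $X_U$,
$$L\hat\rho_L(V)=H\bigl(X_V\mid X_U,\sigma(X),T_V\bigr)\ge H\bigl(X\mid\sigma(X)\bigr)-H\bigl(X_U\mid\sigma(X)\bigr)-H(T_V).$$
Therefore
$$\hat\rho_L(V)\ge\hat\rho(V)-t(V)-\delta-2m/L. \tag{12}$$

By (11) with $V=[m]$, the functions $\rho_L$ are bounded. Let $\rho'$ be a limit point along a sequence with $\delta\to0$ and $L\to\infty$. Since $\mathcal G$ is closed, (11) and (12) show that $\rho'$ has the required properties. ∎
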